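# Spectral step rules for proximal Newton methods: Why graph learning needs a scalar step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Newton method for a log-determinant loss shortens its step by a single scalar, so one large eigenvalue of the Newton direction slows down all the others. We ask whether the eigenvalues can instead be damped separately, by applying a fixed function $\varphi$ to each. They cannot: for every continuous $\varphi$ there is a graphical lasso instance on which the method fails to converge. This follows from a rigidity theorem. Suppose that the eigenvalues lie in $[-M,M]$ and that the rule meets mild sign conditions. Then it has a cycle unless it is affine in the precision matrix, is affine in the covariance matrix, or satisfies an explicit inequality that forces $\varphi(\pm M)=1+O(1/M)$. All three exceptions occur, and the inequality is sharp. In particular, geodesic Newton steps of size $\alpha\le1$ converge if $\alpha M<\log\frac{M+1}{M-1}$ and can cycle if $\alpha M>\log\frac{M+1}{M-1}$.

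## 1 Introduction

A Gaussian graphical model on $p$ nodes is encoded by the zeros of its precision matrix. Given an empirical covariance $\widehat\Sigma$ and a parameter $\rho>0$, the graphical lasso estimates this matrix by solving

$$\min_{\Theta\succ0}\ \big\{-\log\det\Theta+\operatorname{tr}(\widehat\Sigma\Theta)+\rho\|\Theta\|_1\big\},\tag{1}$$

where $\|\cdot\|_1$ is the entrywise norm.

Proximal Newton methods are among the standard solvers for (1) [3]. Tran-Dinh, Kyrillidis and Cevher [8, 9] replaced their line search by a formula. If $\Delta$ is the Newton direction at $\Theta$ and $D=\Theta^{-1/2}\Delta\Theta^{-1/2}$, they move to $\Theta+\Delta/(1+\|D\|_F)$. This step optimizes the self-concordant bound along the Newton ray. Later work treats inexact directions [4] and refines the optimal step along the ray for smooth problems [2]. Permenter [5, 6] follows the Riemannian geodesic instead of the ray. For linear conic and convex quadratic programs, he proves global convergence with steps of order $\|D\|^{-2}$, where $\|D\|$ is the spectral norm.

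All these methods use one scalar for the whole matrix. A single badly scaled block therefore delays every other block, and on $n$ independent copies of an instance $\|D\|_F$ grows by a factor $\sqrt n$. Since $D$ is symmetric, there is an obvious remedy. One can apply the formula to each eigenvalue, by taking $\varphi(d)=1+d/(1+|d|)$ in

$$\Theta_+=\Theta^{1/2}\varphi(D)\Theta^{1/2}.\tag{2}$$

Does this rule, or any other rule of the form (2), converge globally? To our knowledge, this question has not been studied.

**Contributions:** We show that no continuous $\varphi:\mathbb R\to(0,\infty)$ converges on all instances of (1) (Corollary 4.4). The obstruction is already present when $\|D\|\le M$ throughout. We attach an explicit number $\Gamma$ to the rule and prove that $\Gamma>1$ produces an exact cycle, unless $\varphi$ or $1/\varphi$ is affine (Theorems 3.4 and 4.3).

The two straight lines, in $\Theta$ and in $\Theta^{-1}$, are thus isolated. They tolerate steps of order $1/M$, but an arbitrarily small curvature can make such steps cycle. For the geodesic rule and one other curved rule, we prove that $\sqrt\Gamma$ bounds the change of a natural divergence, for every convex regularizer (Theorem 3.7). This gives their exact step-size thresholds. It also shows that the order $\|D\|^{-2}$ of Permenter's step cannot be improved for composite problems.

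**Paper outline:** Section 2 fixes the setting. Section 3 proves the rigidity theorem and its sharpness for general regularizers. Section 4 transfers the cycles to problem (1). Three technical proofs are in the appendix.

## 2 Preliminaries

**Problem statement:** We minimize $F(\Theta)=-\log\det\Theta+h(\Theta)$ over $\Theta\succ0$, where $h$ is proper, closed and convex. We assume that a minimizer $\Theta^*$ exists, as it does in (1) and whenever $h$ is a norm. It is unique and satisfies $(\Theta^*)^{-1}\in\partial h(\Theta^*)$.

The direction $\Delta$ is the unique minimizer of
$$-\operatorname{tr}(\Theta^{-1}\Delta)+\tfrac12\operatorname{tr}\big((\Theta^{-1}\Delta)^2\big)+h(\Theta+\Delta).$$
In terms of $D$, it is characterized by

$$W\in\partial h(X),\qquad X:=\Theta^{1/2}(I+D)\Theta^{1/2},\quad W:=\Theta^{-1/2}(I-D)\Theta^{-1/2}.\tag{3}$$

The decrement $\lambda:=\|D\|_F$ vanishes only at $\Theta^*$.

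**Spectral rules:** Any update computed from $(\Theta,\Delta)$ that commutes with congruences and direct sums has the form (2), because $\Theta$ and $\Delta$ can be diagonalized by one congruence.

**Definition 2.1.** Let $M>1$. A continuous $\varphi:[-M,M]\to(0,\infty)$ is *admissible* if:

- (A1) $\varphi(d)-1$ has the sign of $d$.
- (A2) For each $j\ge1$, the $j$-th iterate of $\psi(y):=y\varphi(1-y)$ is such that $\psi^j(y)-y$ has the sign of $1-y$ for $y$ near $1$.

The rule is *straight* if $\varphi$ or $1/\varphi$ is affine, and *curved* otherwise.

The map $\psi$ is the method applied to $-\log y+y$, and (A2) holds whenever $0<\varphi'(0)<2$. Writing $\operatorname{cav}$ for the least concave majorant on $[-M,M]$, we set

$$a:=\varphi(M)>1,\qquad b:=\varphi(-M)<1,\qquad \Gamma:=(\operatorname{cav}\varphi)(-1)\cdot\big(\operatorname{cav}\tfrac1\varphi\big)(1).$$

**Orbits and cycles:** An *orbit* is a periodic sequence $(\Theta_t,D_t)$ that obeys (2), with $\|D_t\|\le M$. It determines $X_t$ and $W_t$ by the formulas in (3), without reference to $h$. It is *idle* if all $D_t$ vanish. Direct sums and orthogonal conjugates of orbits are orbits.

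An orbit is a run of the method exactly when $W_t\in\partial h(X_t)$ for all $t$. If such a run is not idle, we call it a *cycle*. A cycle never visits $\Theta^*$.

For a scalar orbit of period $T$ we write

$$\theta_{t+1}=\theta_t\varphi(d_t),\quad x_t=\theta_t(1+d_t),\quad w_t=\frac{1-d_t}{\theta_t},\quad c(\ell)=\sum_{t\in\mathbb Z_T}x_{t+\ell}w_t.\tag{4}$$

## 3 Rigidity of spectral step rules

### 3.1 Cycles of curved rules

In this subsection $\varphi$ is admissible and curved, and $\Gamma>1$. We look for scalar orbits whose combined correlation $c(\ell)$ has a strict maximum at $\ell=0$. Running all their time shifts side by side then gives a cycle. This combination of cyclic symmetry and convex interpolation was used for the heavy-ball method in [1].

Our orbits are long sawtooth waves, so we first study their turning points. A *peak* is a sequence $(d_j)_{j\in\mathbb Z}$ in $[-M,M]$ that equals $M$ for $j\ll0$ and $-M$ for $j\gg0$, together with a positive solution of $\theta_{j+1}=\theta_j\varphi(d_j)$. A *valley* is defined in the same way with the two tails exchanged.

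Take $\xi_j=\theta_j(1+d_j)$ from a peak and $\eta_j=(1-d_j)/\theta_j$ from a valley. Their *kernel* is
$$P(\ell):=\sum_{j\in\mathbb Z}\xi_{j+\ell}\,\eta_j .$$
The family of kernels is invariant under shifts and positive scaling. For each kernel there are $C_\pm>0$ with

$$P(\ell)=-\big(C_-|\ell|+O(1)\big)a^\ell\ \ (\ell\to-\infty),\qquad P(\ell)=-\big(C_+\ell+O(1)\big)b^\ell\ \ (\ell\to\infty).\tag{5}$$

Indeed, as $\ell\to-\infty$, there are $|\ell|+O(1)$ terms that pair the two tails with value $M$. Each equals a fixed positive multiple of $(1-M^2)a^\ell$. The remaining terms are bounded by $a^\ell$ times geometric series of ratio $b/a$. The other limit is symmetric.

**Lemma 3.1.** *For every $\zeta\in(b,a)$, some kernel satisfies $\sum_\ell P(\ell)\zeta^{-\ell}<0$.*

*Proof.* The sum factors as $\big(\sum_j\xi_j\zeta^{-j}\big)\big(\sum_j\eta_j\zeta^j\big)$. Define the intervals
$$\mathcal I=\{u:(u,\zeta)\in\operatorname{conv}\operatorname{graph}\varphi\},\qquad \mathcal I'=\{u:(u,1/\zeta)\in\operatorname{conv}\operatorname{graph}(1/\varphi)\}.$$
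Both have positive length, because $\varphi$ is curved and $b<\zeta<a$.

For a peak, $y_j=\theta_j\zeta^{-j}$ is summable and $y_{j+1}=y_j\varphi(d_j)/\zeta$. Hence

$$\sum_jy_j\big(\varphi(d_j)-\zeta\big)=0,\qquad \sum_j\xi_j\zeta^{-j}=\sum_jy_j(1+d_j).\tag{6}$$

We claim that $\sum y_jd_j/\sum y_j$ can be brought arbitrarily close to either endpoint $u$ of $\mathcal I$.

If $\varphi(u)=\zeta$, repeat the value $u$ many times between the tails. Otherwise $(u,\zeta)$ lies on a chord of the graph, with endpoints at $d',d''$ such that $\varphi(d')<\zeta<\varphi(d'')$. Start from $y_0=1$ and, for $n$ steps, choose $d''$ when $y_j\le1$ and $d'$ otherwise. These $y_j$ stay in a fixed compact subset of $(0,\infty)$, so their sum diverges with $n$, while the tails have bounded sum. By (6), the relative weights of $d'$ and $d''$ tend to those that represent $(u,\zeta)$. This proves the claim.

The same argument applies to valleys and $\mathcal I'$, with $y_j=\zeta^j/\theta_j$ and $1-d_j$ in place of $1+d_j$.

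Suppose that the lemma fails. Then $(1+u)(1-u')\ge0$ at the endpoints, and hence on all of $\mathcal I\times\mathcal I'$. Since both intervals have positive length, the two factors are either both nonnegative throughout or both nonpositive throughout. The second case is impossible, because a solution of $\varphi(d)=\zeta$ lies in both intervals. Thus $\mathcal I\subseteq[-1,\infty)$ and $\mathcal I'\subseteq(-\infty,1]$.

If $(\operatorname{cav}\varphi)(-1)>\zeta$, the segment from $(-M,b)$ to $(-1,(\operatorname{cav}\varphi)(-1))$ gives a point of $\mathcal I$ below $-1$. So $(\operatorname{cav}\varphi)(-1)\le\zeta$. Using the point $(M,1/a)$, we get $(\operatorname{cav}\frac1\varphi)(1)\le1/\zeta$ in the same way. This contradicts $\Gamma>1$. ∎

The next lemma passes from exponential averages to individual lags.

**Lemma 3.2.** *There are kernels $P_1,\dots,P_q$ with $\sum_iP_i(\ell)<0$ for every $\ell\in\mathbb Z$.*

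*Proof.* Suppose not. By (5), each kernel is negative outside a finite set. So for $\mu\in[0,\infty)^{\mathbb Z}$ the pairing $\langle\mu,P\rangle\in[-\infty,\infty)$ is well defined and upper semicontinuous in the product topology.

Fix a kernel $P_0$ that is negative for $|\ell|>K$, and put $s(\mu)=\sum_{|\ell|\le K}\mu_\ell$. If $\langle\mu,P_0\rangle\ge0$, then $\mu_\ell|P_0(\ell)|\le C\,s(\mu)$ for $|\ell|>K$. Thus $s(\mu)>0$ unless $\mu=0$, and the set $\{\mu:s(\mu)=1,\ \langle\mu,P_0\rangle\ge0\}$ is compact.

Take finitely many kernels, including $P_0$. They are all negative outside one finite set, and by assumption no convex combination of them is negative on all of that set. The minimax theorem gives a probability vector $\mu$ on that set which pairs nonnegatively with each of them. By the finite intersection property,
$$\mathcal K=\{\mu\ge0:\ s(\mu)=1,\ \langle\mu,P\rangle\ge0\text{ for every kernel }P\}$$
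is nonempty. It is also compact and convex.

Let $(\sigma\mu)_\ell=\mu_{\ell+1}$. As the family of kernels is shift invariant, $\mu\mapsto\sigma\mu/s(\sigma\mu)$ maps $\mathcal K$ continuously into itself. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of $\mathbb R^{\mathbb Z}$ has a fixed point. Here a fixed point has the form $\mu_\ell=\mu_0\zeta^{-\ell}$ with $\mu_0,\zeta>0$. Since $\langle\mu,P_0\rangle>-\infty$, (5) forces $b<\zeta<a$. This contradicts Lemma 3.1. ∎

Joining the peaks and valleys by long monotone runs produces periodic orbits.

**Lemma 3.3.** *There are scalar orbits $1,\dots,q$ of a common period $T\ge2$, each taking the value $d_t=M$, and positive integers $k_i$, such that*

$$\sum_ik_ic_i(\ell)<\sum_ik_ic_i(0)\qquad\text{for all }\ell\not\equiv0\pmod T.\tag{7}$$

The proof is in Appendix A.1.

**Theorem 3.4.** *Let $\varphi$ be admissible and curved, with $\Gamma>1$. Then for some dimension and some polyhedral norm $h$, the method has a cycle with $\|D_t\|=M$ for all $t$.*

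*Proof.* Form the direct sum, over $i$, of $k_i$ copies of each of the $T$ time shifts of orbit $i$. Then $\|D_t\|=M$ and $\operatorname{tr}(X_uW_t)=\sum_ik_ic_i(u-t)$. Appending an idle identity block adds its order to all these traces. By (7) we may therefore assume that
$$0<\operatorname{tr}(X_uW_t)<\operatorname{tr}(X_uW_u)\qquad(t\ne u).$$
Let $h(\Theta)=\max\{\varepsilon\|\Theta\|_1,\ \max_t|\operatorname{tr}(W_t\Theta)|\}$. For small $\varepsilon>0$, the linear minorant $\operatorname{tr}(W_u\,\cdot)$ of $h$ is tight at $X_u$. Hence $W_u\in\partial h(X_u)$. ∎

Because $\|D_t\|$ is constant, the theorem also covers methods that select $\varphi$ as a function of $\|D\|$.

**Corollary 3.5.** *A curved admissible rule with no cycle for any $h$ satisfies*

$$\frac{\varphi(M)}{\varphi(-M)}\le\Big(\frac{M+1}{M-1}\Big)^2.\tag{8}$$

*Proof.* Put $v=\sqrt{a/b}$. Bounding both majorants below by the chords over $[-M,M]$ gives
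$$\sqrt\Gamma\ge\frac{(M-1)v+(M+1)/v}{2M}.$$
The right side exceeds $1$ when $v>(M+1)/(M-1)$. ∎

For the rule $1+d/(1+|d|)$, the left side of (8) is $1+2M$. So this rule cycles already with $M=5/2$. For every $M\ge5/2$ and every sufficiently small $\varepsilon\ne0$, the rule $1+d/(1+M)+\varepsilon d^2$ cycles as well. We show next that it converges when $\varepsilon=0$.

### 3.2 The two straight rules

Following [5], we measure the error by
$$J(\Theta):=\operatorname{tr}A,\qquad A:=R+R^{-1}-2I\succeq0,\qquad R:=\Theta^{-1/2}\Theta^*\Theta^{-1/2}.$$
Note that $J\to0$ implies $\Theta\to\Theta^*$. Monotonicity of $\partial h$ and (3) give $\operatorname{tr}\big((I+D-R)(I-D-R^{-1})\big)\ge0$, that is,

$$\operatorname{tr}\big(D(R-R^{-1})\big)\ge J+\lambda^2.\tag{9}$$

Since $(R-R^{-1})^2=A^2+4A$, this yields $J\le\lambda\sqrt{J^2+4J}$. So $\lambda\to0$ implies $J\to0$.

The next lemma is the descent argument of [8], run with the spectral norm.

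**Lemma 3.6.** *Let $0<\alpha\le1/(1+M)$, and consider runs with $\|D_t\|\le M$. The rule $1+\alpha d$ converges whenever $h(\Theta_0)<\infty$. The rule $1/(1-\alpha d)$ converges whenever $h^*(\Theta_0^{-1})<\infty$, where $h^*$ is the convex conjugate. Neither rule has a cycle.*

*Proof.* By convexity and (3),
$$h(\Theta+\alpha\Delta)-h(\Theta)\le\alpha\operatorname{tr}(W\Delta)=\alpha\operatorname{tr}(D-D^2).$$
Using $u-\log(1+u)\le u^2/(2-2|u|)$ for $|u|<1$, we obtain
$$F(\Theta_+)-F(\Theta)\le\frac{\alpha^2\lambda^2}{2(1-\alpha M)}-\alpha\lambda^2\le-\frac{\alpha\lambda^2}{2}.$$
Hence $\lambda\to0$. In a periodic run, each $\Theta_t$ is a convex combination of the $X_u$, so $h(\Theta_t)$ is finite and the run is idle.

The second rule reduces to the first on replacing $(\Theta,X,W,D,h)$ by $(\Theta^{-1},W,X,-D,h^*)$, which preserves (3). ∎

### 3.3 Exact thresholds for two curved rules

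We consider the *geodesic rule* $e^{\alpha d}$ and the *hyperbolic rule* $\alpha d+\sqrt{1+\alpha^2d^2}$. The latter is the proximal map of $-\log$ evaluated at $2\alpha d$, a map familiar from splitting methods for (1) [7].

**Theorem 3.7.** *Let $0<\alpha\le1$ and $\|D\|\le M$. For every $h$ and every dimension, $J(\Theta_+)\le\sqrt\Gamma\,J(\Theta)$, where*
$$\sqrt\Gamma=\cosh\alpha M-\frac{\sinh\alpha M}{M}\ \ \text{(geodesic)},\qquad \sqrt\Gamma=\sqrt{1+\alpha^2M^2}-\alpha\ \ \text{(hyperbolic)}.$$
*The hyperbolic rule with $\alpha=1$ also satisfies $J(\Theta_+)\le J(\Theta)^2/4$, with no restriction on $D$.*

*Proof.* Both rules are convex and satisfy $\varphi(d)\varphi(-d)=1$. If $\gamma+\beta d$ is the chord of $\varphi$ over $[-M,M]$, then $\sqrt\Gamma=\gamma-\beta$, which gives the two formulas. Put $e(d)=\gamma+\beta d-\varphi(d)\ge0$. We claim that

$$\sqrt{e(d)e(-d)}\ge\gamma-1-\beta d^2/2.\tag{10}$$

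For the hyperbolic rule, $\beta=\alpha$ and $e(\pm d)=\gamma-\sqrt{1+\alpha^2d^2}$, so (10) follows from $\alpha\le1$.

For the geodesic rule, $e(d)/(M^2-d^2)$ is the second divided difference of $\varphi$ at $-M,M,d$. By the Hermite–Genocchi formula it is a positive mixture of exponentials in $d$, and hence log-convex. Therefore
$$\sqrt{e(d)e(-d)}\ge(\gamma-1)(1-d^2/M^2).$$
Since $(\gamma-1)/M^2=\beta\tanh(\alpha M/2)/M\le\beta/2$, we get (10) again.

Now
$$\begin{aligned}J(\Theta_+)+2p&=\operatorname{tr}\big(R\varphi(-D)\big)+\operatorname{tr}\big(R^{-1}\varphi(D)\big)\\&=\gamma(J+2p)-\beta\operatorname{tr}\big(D(R-R^{-1})\big)-\operatorname{tr}\big(R\,e(-D)+R^{-1}e(D)\big).\end{aligned}$$
In an eigenbasis of $D$ we have $R_{ii}(R^{-1})_{ii}\ge1$. By the arithmetic–geometric mean inequality and (10), the last trace is at least $2p(\gamma-1)-\beta\lambda^2$. Together with (9), this gives $J(\Theta_+)\le(\gamma-\beta)J$.

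For the final assertion, put $Q=\sqrt{I+D^2}-I$, so that $D^2=Q^2+2Q$. The first line of the display and (9) give
$$J(\Theta_+)\le\operatorname{tr}(AQ)-\operatorname{tr}Q^2\le\tfrac14\operatorname{tr}A^2\le\tfrac14J^2.\qquad∎$$

Both rules are curved and admissible. Theorems 3.4 and 3.7 therefore show that, for $0<\alpha\le1$, they converge below the following thresholds and can cycle above them.

| Rule | Threshold for $\alpha$ when $\Vert D\Vert\le M$ | Threshold for $M$ when $\alpha=1$ |
|---|---|---|
| Geodesic | $\frac1M\log\frac{M+1}{M-1}$ | $1.543\ldots$ |
| Hyperbolic | $\frac{2}{M^2-1}$ | $\sqrt3$ |

## 4 Application to graph selection

The norm in Theorem 3.4 was built for its cycle. We now obtain cycles for the uniform $\ell_1$ penalty and a positive definite covariance. We need two lemmas, proved in Appendices A.2 and A.3.

**Lemma 4.1.** *If $\varphi$ is admissible and curved with $\Gamma>1$, then (7) can be achieved by orbits in which every $w_t$ is rational.*

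The second lemma turns a penalty on selected entries into a penalty on all entries.

**Lemma 4.2.** *Consider an orbit and a symmetric set $\Omega$ of off-diagonal positions at which no $X_t$ has a zero entry. Let $U_t$ equal $\operatorname{sign}X_t$ on $\Omega$ and zero elsewhere. Suppose that*
$$W_t=L+\rho_0U_t\ \text{ for all }t,\qquad L-\rho_0\bar U\succ0,$$
*where $\rho_0>0$, and $\bar U$ is symmetric, vanishes on $\Omega$ and has entries in $[-\frac12,\frac12]$. Then, after an idle block is appended and the basis is changed orthogonally, the orbit is a run of the method on an instance of (1) with $\widehat\Sigma\succ0$.*

**Theorem 4.3.** *Let $\varphi$ be admissible and curved, with $\Gamma>1$. Then the method has a cycle with $\|D_t\|\le M$ on an instance of (1) with $\widehat\Sigma\succ0$.*

*Proof.* We construct the data of Lemma 4.2 in three steps.

*Step 1: Sign vectors.* Take the orbits of Lemma 4.1. Collect $k_i$ copies of all time shifts of orbit $i$, and add one idle coordinate $e_0$ with $\theta=1$. This gives vectors $x^t,w^t\in\mathbb R^\nu$ with $\langle x^u,w^t\rangle=1+\sum_ik_ic_i(u-t)$. By (7), there is a rational $\gamma$ such that the rational vectors $z^t=w^t-\gamma e_0$ satisfy

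$$\langle z^t,x^t\rangle>0,\qquad\langle z^t,x^u\rangle<0\quad(u\ne t).\tag{11}$$

Choose an integer $\Lambda>\max_t\|z^t\|_\infty$, and a positive integer $r$ for which all $r(1+z^t_j/\Lambda)/2$ are integers. Repeat each coordinate $r$ times. Call the new index set $\mathcal A$, and mark the repeated vectors with a tilde.

For each $t$, choose a vector in $\{\pm1\}^{\mathcal A}$ whose $j$-th block has mean $z^t_j/\Lambda$. Let $\Omega_t$ be the list of its $r$ simultaneous cyclic shifts within the blocks. Then

$$\sum_{g\in\Omega_t}g=\frac r\Lambda\tilde z^t,\qquad\langle g,\tilde x^u\rangle=\frac r\Lambda\langle z^t,x^u\rangle\quad(g\in\Omega_t).\tag{12}$$

Append extra sign coordinates so that these $rT$ vectors become distinct non-identity elements of a group $G=\{\pm1\}^{\mathcal A}\times\{\pm1\}^n$. The order $m$ of $G$ can be as large as we wish. Let $\Omega=\bigcup_t\Omega_t$.

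*Step 2: A commuting orbit.* Identify a function $Y$ on $G$ with the symmetric matrix $(Y(gg'))_{g,g'}$, and $\Omega$ with the positions where $gg'\in\Omega$. All these matrices are diagonalized by the characters $\chi$ of $G$, with eigenvalues $\widehat Y(\chi)=\sum_gY(g)\chi(g)$. We regard the coordinates in $\mathcal A$ as characters.

Put $U_t=2\cdot\mathbf 1_{\Omega_t}-\mathbf 1_\Omega$ and $\rho_0=\Lambda/(2r)$. For $\chi\in\mathcal A$, (12) shows that
$$\widehat L(\chi):=\tilde w^t_\chi-\rho_0\widehat U_t(\chi)$$
depends on neither $t$ nor $m$. For $\chi\notin\mathcal A$, set $\widehat L(\chi)=\tau$, a large number. Let $W_t=L+\rho_0U_t$.

Each $\chi\in\mathcal A$ already carries a scalar orbit with $w_t=\widehat W_t(\chi)$. For $\chi\notin\mathcal A$, we need a periodic solution of $\theta_{t+1}=\theta_t\varphi(1-w_t\theta_t)$ with $w_t=\widehat W_t(\chi)=\tau+O(1)$. In the variable $y=\tau\theta$, the $T$-step map tends to $\psi^T$ uniformly near $1$ as $\tau\to\infty$. By (A2) and the intermediate value theorem, it has a fixed point near $1$ for large $\tau$. The resulting orbit has $x_t=O(1/\tau)$.

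Together, these scalar orbits form a matrix orbit with the prescribed $W_t$. Fourier inversion gives
$$X_t(g)=\frac1m\sum_{\chi\in\mathcal A}\tilde x^t_\chi\,\chi(g)+O(1/\tau).$$
By (11) and (12), $\operatorname{sign}X_t=U_t$ on $\Omega$ for large $\tau$.

*Step 3: Positivity.* Let $\bar U=-\frac1{2|\mathcal A|}\sum_{\chi\in\mathcal A}\chi$ outside $\Omega$, and $\bar U=0$ on $\Omega$. Its eigenvalues are at most $-m/(2|\mathcal A|)+|\Omega|/2$ on $\mathcal A$, and at most $|\Omega|/2$ elsewhere. Choosing first $m$ and then $\tau$ large gives $L-\rho_0\bar U\succ0$.

Lemma 4.2 now applies. The orbit is not idle, because (7) is strict. ∎

We can now answer the question of the introduction.

**Corollary 4.4.** *For every continuous $\varphi:\mathbb R\to(0,\infty)$, there are an instance of (1) with $\widehat\Sigma\succ0$ and a starting point $\Theta_0\succ0$ from which (2) does not converge to $\Theta^*$.*

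*Proof.* Suppose that $\varphi$ always converges. Take $p=1$, $\widehat\Sigma=3/4$ and $\rho=1/4$, so that $\Theta^*=1$. By (3), the direction $d(y)$ equals $1-y$ on $(0,2]$, $-1$ on $[2,4]$, and $1-y/2$ on $[4,\infty)$.

The continuous map $\tilde\psi(y)=y\varphi(d(y))$ must fix $1$ and have no other periodic point. So $\tilde\psi^j(y)-y$ has constant sign on each side of $1$. This is the sign of $1-y$, since otherwise a subsequence of iterates would move monotonically away from $1$. We obtain (A2), and also (A1) for $d<1$.

Suppose that $\varphi(d_0)=1$ for some $d_0\ge1$. Apply Lemma 4.2 to the constant scalar orbit $(1,d_0)$, with $\Omega=\emptyset$, $\bar U=-1/2$ and $\rho_0=2d_0$. This gives a non-optimal fixed point, which is excluded. Hence (A1) holds on all of $\mathbb R$.

A positive nonconstant function on $\mathbb R$ is not affine, so $\varphi$ is curved on $[-M,M]$ for large $M$. The chords over $[-M,1]$ and $[-1,M]$ give
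$$\Gamma\ge\Big(\frac{M-1}{M+1}\Big)^2\frac{\varphi(1)}{\varphi(-1)},$$
which exceeds $1$ for large $M$. Theorem 4.3 then gives a cycle, a contradiction. ∎

## 5 Conclusions

The eigenvalues of a proximal Newton direction cannot be damped independently by a fixed continuous rule, even for the graphical lasso. Among admissible spectral rules, only the straight lines in the precision and in the covariance can move the extreme eigendirections by a constant factor when $\|D\|$ is large and still avoid cycles.

These are worst-case results. We have no explicit bound on the dimension of the examples, and their starting points are chosen on the cycles. We have proved that $\Gamma<1$ suffices for convergence only for the two families of Section 3.3. Rules that use past iterates, the dimension or the Frobenius decrement are outside the scope of our impossibility theorems.

## References

[1] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

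[2] R. Hildebrand. Optimal step length for the Newton method: case of self-concordant functions. *Math. Methods Oper. Res.* 94, 2021.

[3] C.-J. Hsieh, M. A. Sustik, I. S. Dhillon and P. Ravikumar. Sparse inverse covariance matrix estimation using quadratic approximation. *NIPS*, 2011.

[4] J. Li, M. S. Andersen and L. Vandenberghe. Inexact proximal Newton methods for self-concordant functions. *Math. Methods Oper. Res.* 85, 2017.

[5] F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. *SIAM J. Optim.* 33, 2023.

[6] F. Permenter. Log-domain interior-point methods for convex quadratic programming. *Optim. Lett.* 17, 2023.

[7] K. Scheinberg, S. Ma and D. Goldfarb. Sparse inverse covariance selection via alternating linearization methods. *NIPS*, 2010.

[8] Q. Tran-Dinh, A. Kyrillidis and V. Cevher. A proximal Newton framework for composite minimization: Graph learning without Cholesky decompositions and matrix inversions. *ICML*, 2013.

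[9] Q. Tran-Dinh, A. Kyrillidis and V. Cevher. Composite self-concordant minimization. *J. Mach. Learn. Res.* 16, 2015.

[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs of the technical lemmas

### A.1 Proof of Lemma 3.3

Take the kernels of Lemma 3.2. Choose $\ell_0$ so that all their peaks and valleys have their tail values outside $[-\ell_0,\ell_0)$. Let $\mathsf p_i$ and $\mathsf v_i$ be the words formed by the values $d_j$ of the $i$-th peak and valley in this range.

Fix an integer $f\ge1$, and write $[d]^n$ for $n$ repetitions of $d$. With $n'=\lfloor n\log a/(2\log(1/b))\rfloor$, let orbit $i$ repeat the word

$$\mathsf v_i\ [M]^n\ \mathsf p_i\ [-M]^{n'}\ [e_i]^{\ell_1}\ [0]^f\ [-M]^{n'},\tag{13}$$

starting at time $-\ell_0$. The product of $\varphi$ over the letters outside the block $[e_i]^{\ell_1}$ is bounded above and away from zero, uniformly in $n$. So for a large fixed $\ell_1$, we can choose $e_i\in[-M,M]$, independently of $f$, to make the full product equal to $1$. Then $\theta_t$ is periodic.

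Let $T$ be the common length of these words, and put $N=n+2\ell_0$ and $N'=T-N$. Constants below are independent of $n$. We have $a^Nb^{N'}\asymp1$, and $c_i(0)=\sum_t(1-d_t^2)=O(N)$.

Call the times in $[0,N)$ modulo $T$ *rising*, and the others *falling*. With $O(1)$ exceptions, rising times carry the letter $M$ and falling times carry $-M$. We treat three ranges of lags.

*Intermediate lags.* For $1\le\ell\le N$, the $t$-th term of $c_i(\ell)$ is
$$(1+d_{t+\ell})(1-d_t)\,\theta_{t+\ell}/\theta_t.$$
Here $\theta_{t+\ell}/\theta_t\asymp a^\ell(b/a)^j$, where $j$ counts the falling times in $[t,t+\ell)$.

- Terms with an exceptional endpoint contribute $O(a^\ell)$.
- Among terms with one rising and one falling endpoint, each $j$ occurs at most twice. They also contribute $O(a^\ell)$.
- Every other term has the factor $1-M^2<0$. At least $N-\ell-O(1)$ of these have $j=0$.

Hence $c_i(\ell)\le(C-C^{-1}(N-\ell))a^\ell$. For a large fixed $K$ and all large $n$, this gives $c_i(\ell)<c_i(0)$ when $K\le\ell\le N-K$. Indeed, $(N-\ell)a^\ell$ is at least $Na^K/2$ if $\ell\le N/2$, and at least $a^{N/2}$ otherwise.

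The same argument, with $(1/b,1/a,N')$ in place of $(a,b,N)$, covers $-N'+K\le\ell\le-K$.

*Short lags.* For fixed $\ell\ne0$, all but $O(1)$ terms lie within a run of equal letters $\pm M$. Therefore
$$\frac{c_i(\ell)-c_i(0)}{N\log a}\longrightarrow-(M^2-1)\Big[\frac{a^\ell-1}{\log a}-\frac{b^\ell-1}{\log b}\Big].$$
The limit is negative, because $u\mapsto(e^{\ell u}-1)/u$ is strictly increasing. This covers $0<|\ell|<K$.

*Lags from valley to peak.* Modulo $T$, the remaining lags are $N+j$ with $|j|<K$. Write
$$c_i(N+j)=\sum_{t=-N'}^{N-1}x_{N+t+j}\,w_t.$$
There is $H_i\asymp a^N$ such that each fixed term equals $H_i\xi_{t+j}\eta_t$ once $n$ is large. All terms are $O(H_i\max\{1/a,b\}^{|t|})$. By dominated convergence, $c_i(N+j)/H_i\to P_i(j)$.

With $k_i=\lceil a^{2N}/H_i\rceil$, we obtain
$$a^{-2N}\sum_ik_i\big(c_i(N+j)-c_i(0)\big)\longrightarrow\sum_iP_i(j)<0.$$
Thus (7) holds for all large $n$. ∎

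### A.2 Proof of Lemma 4.1

By continuity, the hypotheses remain true on a slightly smaller interval $[-M',M']$. Apply Appendix A.1 there, with $n$ large enough for every $f\in\{1,\dots,q+1\}$. Small perturbations of these orbits stay within $[-M,M]$ and preserve (7).

Shift time in each orbit so that its period ends with the block $[0]^f$, and rescale it so that $\theta_0=1$. Neither operation changes $c_i$. Keeping the $w_t$ fixed, compose the maps $\theta\mapsto\theta\varphi(1-w_t\theta)$ over one period. The result is a continuous map $\Psi_{i,f}=\psi^f\circ\Psi_i$ near $1$, where $\Psi_i$ fixes $1$ and does not depend on $f$.

If $\Psi_{i,f}$ were the identity near $1$ for two values $f<f'$, then so would be $\psi^{f'-f}$, contrary to (A2). We can therefore choose $f$ so that no $\Psi_{i,f}$ is the identity near $1$.

Fix $i$, and take $y$ arbitrarily close to $1$ with $\Psi_{i,f}(y)\ne y$. Change the last value $w_{T-1}=1$ to $1-\delta$, so that the image of $1$ becomes $\varphi(\delta)$. By (A1), a small $\delta$ of the appropriate sign gives the displacement of the return map opposite signs at $1$ and at $y$.

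These signs persist when all $w_t$ are replaced by sufficiently close rationals. The new return map then has a fixed point between $1$ and $y$. It defines an orbit with rational $w_t$, as close to the original as we wish. ∎

### A.3 Proof of Lemma 4.2

Let $m$ be the order of the orbit. We replace each entry by a $k\times k$ block and let $k\to\infty$. Put $E=\mathbf 1\mathbf 1^\top/k$ and $\Pi=I_m\otimes(I_k-E)$.

Let $Z$ be a random symmetric matrix of order $mk$, with independent entries on and above the diagonal. Its blocks in $\Omega$ are zero. In any other block $(i,j)$, its entries are $\pm1$ with mean $\bar U_{ij}$. Put $Y=Z-\bar U\otimes\mathbf 1\mathbf 1^\top$.

A symmetric matrix of order $n$ with independent, centered, uniformly bounded entries on and above the diagonal has norm $O(\sqrt n)$ with probability tending to one [10, §4.4]. By Hoeffding's inequality, all row and column means within the blocks of $Y$ are uniformly $o(1)$, also with probability tending to one. Fix $Z$ with both properties.

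Let $C_0$ exceed twice the largest absolute entry of the $X_t$, and set
$$B=\Pi\big(C_0Y/k+k^{-1/4}I\big)\Pi.$$
For large $k$, the matrix $B$ is positive definite on the range of $\Pi$, and $\|B\|\le1$. Thus $(\Theta_t\otimes E+B,\ D_t\otimes E)$ is orthogonally equivalent to the direct sum of the given orbit and an idle one. Its matrices in (3) are
$$X_t'=X_t\otimes E+B,\qquad W_t'=W_t\otimes E+B^\dagger,$$where $B^\dagger\succeq\Pi$ is the pseudoinverse.

The blocks of $B$ in $\Omega$ vanish. Its diagonal entries are $k^{-1/4}(1+o(1))$. Every other entry is $(C_0Y_{uv}+o(1))/k$, where $|Y_{uv}|\ge1/2$ and $\operatorname{sign}Y_{uv}=Z_{uv}$. So $B$ determines the signs of $X_t'$ outside $\Omega$, and
$$\operatorname{sign}X_t'=U_t\otimes\mathbf 1\mathbf 1^\top+Z',$$
where $Z'$ is $Z$ with its diagonal replaced by ones.

Put $\rho=\rho_0/k$. Then
$$\widehat\Sigma:=W_t'-\rho\operatorname{sign}X_t'=L\otimes E+B^\dagger-\rho Z'$$
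does not depend on $t$. Hence (3) holds at every $t$ for the instance $(\widehat\Sigma,\rho)$ of (1).

Finally, $\rho Z'=\rho_0\bar U\otimes E+o(1)$ in spectral norm. For large $k$, therefore,
$$\widehat\Sigma\succeq(L-\rho_0\bar U)\otimes E+\Pi-o(1)I\succ0.\qquad∎$$
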